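# On the Number of Blocks Needed for Local Mond–Weir Duality in Nondifferentiable Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general Mond–Weir dual of a program with a support function in its objective depends on a partition of the constraints into blocks. We ask how many blocks are needed for weak and strong duality near a solution. We assume independent active gradients, unique and strictly complementary multipliers, and a Hessian of the Lagrangian that is positive definite on the tangent space of the $q$ active constraints. Suppose that, after scaling, the $k$ smallest eigenvalues of the sensitivity matrix are at least $-\kappa_1,\dots,-\kappa_k$, where $\kappa_j\ge0$, and that the others are at least $1$. Put $\Delta=\prod_j(1+\kappa_j)^{1/2}$. We prove that $\Delta\ln(1+q/\Delta)$ blocks suffice, up to a factor polynomial in $k$. If every $\kappa_j\ge1/k$, this many are necessary in the worst case, again up to such a factor. For $k=1$ we find the exact asymptotic constant.

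**Key words:** *Mond–Weir dual, local duality, constraint aggregation, support function, vector quantization*

**Mathematics Subject Classification:** *90C46, 90C26, 90C30*

## 1 Introduction

In [8], Mond and Weir proposed a dual in which some constraints enter the objective and the others are aggregated in blocks. Zhang and Mond [12] extended it to objectives containing the square root of a quadratic form. Yang and Yang [11] then treated the problem

$$
\text{(P)}\qquad \text{minimize}\quad \Phi(x)=f(x)+s(x|C)\qquad\text{subject to}\quad g(x)\ge0 .
$$

Here $C\subset\mathbb R^n$ is nonempty, compact and convex, and $s(x|C)=\max_{w\in C}x^Tw$. We take $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ to be of class $C^2$. For a partition $\Pi=(I_0,I_1,\dots,I_r)$ of $\{1,\dots,m\}$, with $I_0$ possibly empty, their first order dual is

$$
\begin{aligned}
(\mathrm{GD}_1)\qquad\text{maximize}\quad&\Psi(u,y,w)=f(u)+u^Tw-\sum_{i\in I_0}y_ig_i(u)\\
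\text{subject to}\quad&\nabla f(u)+w-\sum_{i=1}^my_i\nabla g_i(u)=0,\\
&\sum_{i\in I_\alpha}y_ig_i(u)\le0,\quad\alpha=1,\dots,r,\\
&y\ge0,\quad w\in C .
\end{aligned}
$$

We call $I_1,\dots,I_r$ the *blocks*. The case $r=0$ is the Wolfe dual.

In these works the partition is given, and convexity hypotheses are imposed to fit it. We reverse the question: **given the problem, how many blocks does a valid dual need?** The converse theorem [11, Theorem 2.5] assumes a definite Hessian of the Lagrangian. As we shall see, the definite cases are the two extremes, in which either no block is needed or every active constraint needs its own. The choice of partition matters when the Hessian is indefinite.

We answer the question locally, under the regularity conditions (R1)–(R3) below. Section 2 gives a test for a single partition. Section 3 determines the worst-case number of blocks from spectral data, up to a factor polynomial in $k$, when all $\kappa_j\ge1/k$. For fixed spectral data this number grows logarithmically with the number of active constraints, and it does not depend on $n$ or $C$. Section 4 gives the exact constant for $k=1$.

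The closest optimization result known to us is that of Fujiwara, Han and Mangasarian [5], who related local Wolfe duality for smooth programs to positive definiteness of the Hessian. Section 2 extends this to arbitrary partitions and support functions. We know of no earlier estimate of the number of blocks.

Our proofs reduce the question to clustering vectors under a matrix inequality. For scalars, logarithmic rounding and the extremal sequence $i^{-1/2}$ appear in Bollobás and Nikiforov [2]. Rounding $k$ coordinates separately would cost a factor $(\ln q)^k$, whereas we obtain one logarithm. The number $\ln\Delta$ is a Gaussian rate–distortion function. We borrow the associated test channel [4] and the separate coding of length and direction [9]. The covariance loss theorems [1, 6] bound the Frobenius norm of the clustering error for bounded random vectors. Here we need an inequality in the semidefinite order, for vectors whose lengths may differ arbitrarily.

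## 2 Local Duality for a Given Partition

Write $L(u,y,w)=f(u)+w^Tu-y^Tg(u)$. A *multiplier pair* at a feasible point $x^*$ is a pair $y\ge0$, $w\in C$ such that

$$
\nabla_uL(x^*,y,w)=0,\qquad y^Tg(x^*)=0,\qquad w^Tx^*=s(x^*|C).
$$

Let $A$ be the set of constraints active at $x^*$. We assume throughout that

**(R1)** the vectors $\nabla g_i(x^*)$, $i\in A$, are linearly independent;

**(R2)** there is exactly one multiplier pair $(y^*,w^*)$, and $y_i^*>0$ for $i\in A$.

Put

$$
H=\nabla^2_{uu}L(x^*,y^*,w^*),\qquad a_i=y_i^*\nabla g_i(x^*),\qquad b_\alpha=\sum_{i\in I_\alpha}a_i,
$$

$$
T_\Pi=\{d: b_\alpha^Td=0,\ \alpha=1,\dots,r\}.
$$

**Definition 2.1.** The partition $\Pi$ is *exact* at $x^*$ if there is a neighborhood $U$ of $x^*$ such that $\Phi(x)\ge\Psi(u,y,w)$ whenever $x$ is feasible for (P), $(u,y,w)$ is feasible for $(\mathrm{GD}_1)$, and $x,u\in U$.

The variables $y$ and $w$ are not localized. The triple $(x^*,y^*,w^*)$ is dual feasible with value $\Phi(x^*)$, so exactness gives both weak and strong duality on $U$.

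**Theorem 2.2 (Sufficiency).** *Assume* (R1) *and* (R2). *If $H$ is positive definite on $T_\Pi$, then $\Pi$ is exact. More precisely, there is $\gamma>0$ such that*

$$
\Phi(x)-\gamma|x-x^*|^2\ \ge\ \Phi(x^*)\ \ge\ \Psi(u,y,w)+\gamma|u-x^*|^2 \tag{2.1}
$$

*for all feasible $x$ and $(u,y,w)$ with $x,u$ near $x^*$.*

*Proof.* By Finsler's lemma there are $\lambda,\gamma>0$ with $H+\lambda\sum_{\alpha\ge1}b_\alpha b_\alpha^T\succeq4\gamma I$. Let $(u,y,w)$ be dual feasible, and set

$$
d=u-x^*,\qquad \varepsilon_\alpha=\sum_{i\in I_\alpha}y_i\big(g_i(x^*)-g_i(u)\big)\ge0\quad(\alpha\ge1).
$$

Then

$$
\Phi(x^*)-\Psi(u,y,w)\ge L(x^*,y,w)-L(u,y,w)+\sum_{\alpha\ge1}\varepsilon_\alpha .
$$

Let $(u,y)\to(x^*,y^*)$. Since $\nabla_uL(u,y,w)=0$, the difference of the Lagrangians is $\frac12d^THd+o(|d|^2)$. Also $\varepsilon_\alpha=-b_\alpha^Td+o(|d|)$ is small and nonnegative, so

$$
\varepsilon_\alpha\ge\tfrac\lambda2\varepsilon_\alpha^2=\tfrac\lambda2(b_\alpha^Td)^2+o(|d|^2).
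$$

This proves the right inequality of (2.1) for $(u,y)$ near $(x^*,y^*)$.

Suppose that it fails along a dual feasible sequence with $u\to x^*$. Adding the block constraints to the failed inequality gives

$$
y^Tg(u)\le w^Tx^*-s(x^*|C)+o(1). \tag{2.2}
$$

If $y$ were unbounded, a limit of $y/|y|$ would be supported on $A$ and would contradict (R1). By (2.2), every limit of $(y,w)$ is a multiplier pair. Thus $y\to y^*$ by (R2), which contradicts the case already proved.

Finally, let $x=x^*+d$ be feasible. Then

$$
\Phi(x)\ge L(x,y^*,w^*)+\sum_{\alpha\ge1}\sum_{i\in I_\alpha}y_i^*g_i(x).
$$

Each inner sum is nonnegative and equals $b_\alpha^Td+o(|d|)$. The same estimate gives the left inequality. □

**Theorem 2.3 (Necessity).** *Assume* (R1) *and* (R2). *Let $x^*$ be a strict local minimizer of* (P), *and let the quadratic form $H$ be nonsingular on $T_\Pi$. If $\Pi$ is exact, then $H$ is positive definite on $T_\Pi$.*

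*Proof.* Otherwise there is $d\in T_\Pi$ with $d^THd<0$. Let $x_\varepsilon$ minimize $\Phi(x)+\varepsilon(Hd)^Tx$ over the feasible points of a small closed ball about $x^*$. Then $x_\varepsilon\to x^*$ as $\varepsilon\downarrow0$. The multiplier rule [3] and (R1) give $y^\varepsilon\ge0$ and $w^\varepsilon\in C$ with

$$
\nabla_uL(x_\varepsilon,y^\varepsilon,w^\varepsilon)=-\varepsilon Hd,\qquad y_i^\varepsilon g_i(x_\varepsilon)=0,\qquad x_\varepsilon^Tw^\varepsilon=s(x_\varepsilon|C).
$$

By (R1) and (R2), $(y^\varepsilon,w^\varepsilon)\to(y^*,w^*)$. Blocks disjoint from $A$ have zero multipliers and may be ignored. The remaining vectors $b_\alpha$ are linearly independent.

Define $y(\tau)$ by multiplying the entries of $y^\varepsilon$ in each remaining block $I_\alpha$ by $1+\tau_\alpha$. Consider

$$
\Theta_\varepsilon(h,\tau)=\Big(\nabla_uL(x_\varepsilon+h,y(\tau),w^\varepsilon),\ \Big(\sum_{i\in I_\alpha}y_i^\varepsilon g_i(x_\varepsilon+h)\Big)_\alpha\Big).
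$$

As $(\varepsilon,h,\tau)\to0$, its Jacobian tends to the linear map

$$
J(h,\tau)=\Big(Hh-\sum_\alpha\tau_\alpha b_\alpha,\ (b_\alpha^Th)_\alpha\Big).
$$

This map is invertible because $H$ is nonsingular on $T_\Pi$. Moreover $\Theta_\varepsilon(0)=-\varepsilon J(d,0)$. The contraction principle, applied to $\mathrm{id}-J^{-1}\Theta_\varepsilon$, gives a zero $(h,\tau)=\varepsilon(d,0)+o(\varepsilon)$ of $\Theta_\varepsilon$.

With $u=x_\varepsilon+h$, the triple $(u,y(\tau),w^\varepsilon)$ is dual feasible and all its block constraints are equalities. Expanding $L$ about its stationary point $u$, we get

$$
\Psi(u,y(\tau),w^\varepsilon)=L(u,y(\tau),w^\varepsilon)=\Phi(x_\varepsilon)-\tfrac12\varepsilon^2d^THd+o(\varepsilon^2)>\Phi(x_\varepsilon).
$$

So $\Pi$ is not exact. □

## 3 The Least Number of Blocks

Every $T_\Pi$ contains $T=\{d:a_i^Td=0,\ i\in A\}$. In view of Theorem 2.3, we now also assume that

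**(R3)** $H$ is positive definite on $T$.

By Theorem 2.2, giving each active constraint its own block is then exact. Let $\beta(x^*)$ be the least number of blocks in an exact partition.

Number the constraints so that $A=\{1,\dots,q\}$. The *sensitivity matrix* is the symmetric $q\times q$ matrix $S$ defined by

$$
\delta^TS\delta=\min\{d^THd:\ a_i^Td=\delta_i,\ i\in A\}.
$$

It is unchanged by linear changes of variables and by positive rescaling of the constraints. Split $\mathbb R^n$ into $T$ and its $H$-orthogonal complement. The form $H$ becomes the direct sum of $H|_T$ and $S$. Hence $H$ and $S$ have the same number of negative eigenvalues, and $H$ is positive definite on $T_\Pi$ if and only if $S$ is positive definite on

$$
\mathcal N_\Pi=\Big\{\delta\in\mathbb R^q:\sum_{i\in I_\alpha\cap A}\delta_i=0,\ \alpha=1,\dots,r\Big\}.
$$

**Definition 3.1.** Let $1\le k\le q$ and $\kappa_1\ge\dots\ge\kappa_k\ge0$. A point $x^*$ has *type* $(q;\kappa)$ if it satisfies (R1)–(R3), has $q$ active constraints, and the eigenvalues $\lambda_1\le\dots\le\lambda_q$ of $S$ satisfy, for some $\mu>0$,

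$$
\lambda_j\ge-\mu\kappa_j\quad(j\le k),\qquad\lambda_j\ge\mu\quad(j>k).
$$

Let $R(q;\kappa)$ be the largest value of $\beta(x^*)$ over all problems (P) and all points of this type.

For example, if $H$ is nonsingular with $k$ negative eigenvalues and $1\le k<q$, one may take $\kappa_j=|\lambda_j|/\lambda_{k+1}$.

**Theorem 3.2 (Number of blocks).** *Let $\Delta=\prod_{j=1}^k(1+\kappa_j)^{1/2}$. There is an absolute constant $K$ such that*

$$
R(q;\kappa)\le K k^6\,\Delta\ln(1+q/\Delta). \tag{3.1}
$$

*If $\kappa_j\ge1/k$ for every $j$, then also*

$$
R(q;\kappa)\ge K^{-1}k^{-5}\,\Delta\ln(1+q/\Delta). \tag{3.2}
$$

We first translate the problem into one about vectors. Put

$$
D=\operatorname{diag}\big((1+\kappa_j)^{-1}\big),\qquad\theta=1+1/k,
$$

so that $\Delta=(\det D)^{-1/2}$. Call $z_1,\dots,z_q\in\mathbb R^k$ *isotropic* if $\sum_i z_iz_i^T=I$. For vectors $c_1,\dots,c_q$, called *centers*, set

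$$
W(c)=\sum_i(z_i-c_i)(z_i-c_i)^T .
$$

For a partition $\Pi$ of $\{1,\dots,q\}$, let $W_\Pi$ be this matrix when $c_i=0$ on $I_0$ and, on each block, $c_i$ is the mean of the vectors in that block. If the blocks are the groups of equal centers of a given $c$, then $W_\Pi\preceq W(c)$.

**Lemma 3.3.**

(a) *If every isotropic system has a partition with at most $r_0$ blocks and $W_\Pi\prec D$, then $R(q;\kappa)\le r_0$.*

(b) *Suppose that some isotropic system has no partition with fewer than $r_0$ blocks and $W_\Pi\preceq D$. Then $R(q;\kappa)\ge r_0$. For any prescribed $C\subset\mathbb R^q$, this is witnessed by a problem with analytic $f$ and affine $g$, for which the partition into singleton blocks satisfies weak duality globally.*

*Proof.* For an isotropic system, let $Z$ have rows $z_i^T$ and put $S_0=I-ZD^{-1}Z^T$. The eigenvalues of $S_0$ are $-\kappa_1,\dots,-\kappa_k$, followed by $q-k$ ones. If $P$ is the orthogonal projector onto $\mathcal N_\Pi$, then $W_\Pi=Z^TPZ$. Therefore

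$$
S_0\succ0\text{ on }\mathcal N_\Pi\iff\|D^{-1/2}Z^TP\|_{\rm op}<1\iff W_\Pi\prec D, \tag{3.3}
$$

and the same holds with non-strict inequalities.

(a) Take the first $k$ orthonormal eigenvectors of $S$ as the columns of $Z$. Then $S\succeq\mu S_0$. Place the inactive constraints in $I_0$, and apply (3.3) and Theorem 2.2.

(b) Put $S_1=S_0+\eta I$. There are finitely many partitions, so we can choose $\eta>0$ with two properties: $S_1$ is nonsingular on every $\mathcal N_\Pi$, and it has a negative direction there whenever $\Pi$ has fewer than $r_0$ blocks. Define

$$
\phi(v)=\sum_iv_i+\tfrac12\psi(v)^TS_1\psi(v),\qquad\psi_i(v)=\varepsilon\sin(v_i/\varepsilon).
$$

For small $\varepsilon>0$, all first partial derivatives of $\phi$ are at least $1/2$ everywhere. Choose a point $x^*$ at which the convex function $s(\cdot|C)$ is differentiable, with gradient $w^*$. For $t>2\operatorname{diam}C$, let

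$$
f(x)=t\phi(x-x^*)-x^Tw^*,\qquad g(x)=x-x^* .
$$

For every $w\in C$, the function $f(x)+w^Tx$ has positive partial derivatives. Hence $x^*$ is the unique solution of (P). We have $y_i^*=t$, $T=\{0\}$, $H=tS_1$, $S=S_1/t$ and $T_\Pi=\mathcal N_\Pi$. So $x^*$ has type $(q;\kappa)$, and Theorem 2.3 gives $\beta(x^*)\ge r_0$.

For singleton blocks, dual feasibility gives $y=\nabla f(u)+w>0$ and hence $u\le x^*$. Thus $\Psi\le f(x^*)+w^Tx^*\le\Phi(x^*)$. □

The next lemma controls two convex functions at once, with a loss only polynomial in $k$.

**Lemma 3.4.** *Let $\xi$ be uniformly distributed in a convex body. Let $\phi_1,\phi_2$ be nonnegative continuous convex functions on it, with $\mathbb E\phi_j(\xi)\le t_j$ and $t_j>0$. Then*

$$
\mathbb P\{\phi_1(\xi)\le\theta t_1,\ \phi_2(\xi)\le\theta t_2\}\ge\big(e(k+1)\big)^{-2}.
$$

*Proof.* By the Brunn–Minkowski inequality, the function

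$$
G(s_1,s_2)=\mathbb P\{\phi_j(\xi)\le s_jt_j/k,\ j=1,2\}
$$

is log-concave. Let $X_j=\lfloor k\phi_j(\xi)/t_j\rfloor$, so that $\mathbb EX_j\le k$. Among laws on the nonnegative integers with a given mean, the geometric law has the largest entropy [4]. Hence

$$
\operatorname{Ent}(X_j)\le\ln(k+1)+k\ln\theta\le\ln(e(k+1)).
$$

Write $\mathbf 1=(1,1)$. For every integer vector $v$ we have $G(v+\mathbf 1)\ge\mathbb P\{X=v\}$. Monotonicity of $G$ and Jensen's inequality now give

$$
\ln G(k+1,k+1)\ge\mathbb E\ln G(X+\mathbf 1)\ge-\operatorname{Ent}(X)\ge-2\ln(e(k+1)).\qquad\square
$$

*Proof of (3.1).* If $q\le\Delta$, singleton blocks suffice, since $q\ln2\le\Delta\ln(1+q/\Delta)$. Assume $q>\Delta$ and fix an isotropic system. By Lemma 3.3(a), it is enough to find centers with few distinct values and $W(c)\prec D$. All constants in $O(\cdot)$ below are absolute.

Put $E=\theta^{-5}D$ and $B=I-E$. Then

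$$
\Delta_E:=(\det E)^{-1/2}\le e^{5/2}\Delta,\qquad B\succeq I/(k+1).
$$

*Step 1: Scales.* The numbers $\pi_i=z_i^TBz_i/\operatorname{tr}B$ sum to $1$. Let $\sigma_i^2$ be the least number of the form $\theta^l/(kq)$, $l=0,1,\dots$, that is at least $\pi_i$. Then

$$
\sum_i\sigma_i^2\le\theta+1/k\le\theta^2 .
$$

Fewer than $\Delta$ indices have $\pi_i>1/\Delta$, and for these we take $c_i=z_i$. Call the other indices *light*. On light indices, $\sigma_i$ takes at most

$$
2+2k\ln(kq/\Delta)=O\big(k\ln(2k)\ln(1+q/\Delta)\big) \tag{3.4}
$$

values.

*Step 2: One linear functional.* Fix a matrix $\Lambda\succeq0$, $\Lambda\ne0$, and write $|v|_\Lambda^2=v^T\Lambda v$. We claim that there are centers with

$$
\operatorname{tr}(\Lambda W(c))\le\theta^4\operatorname{tr}(\Lambda E) \tag{3.5}
$$

that take at most $N_1=O(k^4\Delta\ln(1+q/\Delta))$ values, where $N_1$ does not depend on $\Lambda$.

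Let $\xi$ be uniform in the ball $\mathbb B\subset\mathbb R^k$ of radius $\sqrt{k+2}$ about $0$. It has mean zero and covariance $I$. For a light index $i$, put

$$
V=\sigma_i^{-1}B^{1/2}z_i+E^{1/2}\xi .
$$

Then $z_i-\sigma_iB^{1/2}V=Ez_i-\sigma_i(BE)^{1/2}\xi$. Consequently

$$
\mathbb E|V|^2\le\operatorname{tr}B+\operatorname{tr}E=k,
$$

$$
\mathbb E|z_i-\sigma_iB^{1/2}V|_\Lambda^2=|Ez_i|_\Lambda^2+\sigma_i^2\operatorname{tr}(\Lambda BE)=:t_i>0 .
$$

Isotropy and the identity $E^2+BE=E$ give $\sum_it_i\le\theta^2\operatorname{tr}(\Lambda E)$.

Apply Lemma 3.4 and change variables from $\xi$ to $V$. We find that the set

$$
Q_i=\{v\in\mathbb B:\ |z_i-\sigma_iB^{1/2}v|_\Lambda^2\le\theta t_i\}
$$

occupies at least the fraction $\Delta_E^{-1}(e(k+1))^{-2}$ of $\mathbb B$.

Draw $N_0=O(k^2\ln(2k)\Delta)$ independent uniform points of $\mathbb B$. Choose $N_0$ so that each given $Q_i$ is missed with probability at most $1/(4k^2(k+1)^2)$. If a drawn point $v$ lies in $Q_i$, take $c_i=\sigma_iB^{1/2}v$.

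If $Q_i$ is missed, we use a grid instead. Since $z_i^TBz_i\le k\sigma_i^2$, the vector $z_i$ lies in the cube $[-(k+1)\sigma_i,(k+1)\sigma_i]^k$. Divide its $j$th side into $\lfloor E_{jj}^{-1/2}\rfloor\ge\frac12E_{jj}^{-1/2}$ equal intervals. This gives at most $\Delta_E$ cells. Let $c_i$ be the midpoint of a cell containing $z_i$. Then $(z_i-c_i)^TE^{-1}(z_i-c_i)\le4k(k+1)^2\sigma_i^2$, and so

$$
(z_i-c_i)(z_i-c_i)^T\preceq4k(k+1)^2\sigma_i^2E .
$$

It follows that

$$
\mathbb E\operatorname{tr}(\Lambda W(c))\le(\theta^3+\theta^2/k)\operatorname{tr}(\Lambda E)\le\theta^4\operatorname{tr}(\Lambda E).
$$

Thus some outcome satisfies (3.5). Each scale uses at most $N_0+\Delta_E$ centers, so (3.4) proves the claim.

*Step 3: The matrix inequality.* Let $\mathcal W$ be the set of matrices $W(c)$ for which $c$ takes at most $N_1$ values. Its convex hull meets the open convex set $\{W:W\prec D\}$. Otherwise separation would give $\Lambda\succeq0$, $\Lambda\ne0$, with

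$$
\operatorname{tr}(\Lambda W)\ge\operatorname{tr}(\Lambda D)=\theta^5\operatorname{tr}(\Lambda E)\qquad(W\in\mathcal W),
$$

contrary to (3.5).

Let $\nu=k(k+1)/2$. By Carathéodory's theorem, some $W\prec D$ is a convex combination of matrices $W(c^0),\dots,W(c^\nu)\in\mathcal W$. Hence $W\in\sum_i\operatorname{conv}\mathcal X_i$, where

$$
\mathcal X_i=\{(z_i-c_i^l)(z_i-c_i^l)^T:\ l=0,\dots,\nu\}.
$$

The Shapley–Folkman lemma [10] says that, in a space of dimension $\nu$, such a point can be written as $\sum_iW_i$ with $W_i\in\operatorname{conv}\mathcal X_i$, and with $W_i\in\mathcal X_i$ for all but at most $\nu$ indices.

For the exceptional indices take $c_i=z_i$. For the others take the center that gives $W_i$. Then $W(c)\preceq W\prec D$, and $c$ takes at most

$$
(\nu+1)N_1+\nu=O\big(k^6\Delta\ln(1+q/\Delta)\big)
$$

values. □

*Proof of (3.2).* Write $\|v\|^2=v^TD^{-1}v$. The assumption $\kappa_j\ge1/k$ gives $\|v\|^2\ge\theta|v|^2$. In this proof, "ball" refers to the norm $\|\cdot\|$. Put

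$$
N=\min\{\lfloor\Delta\rfloor,\lfloor q/k\rfloor\}\ge1 .
$$

*Step 1: A well-spread system.* We construct a family $Y$ of $kN$ vectors with $\frac12\le|z|\le1$, such that $\sum_{z\in Y}zz^T$ is a multiple of $I$ and every ball of radius $\theta$ contains at most $200k^3$ of them.

A *random frame* consists of the columns of $\varrho O$. Here $O$ is a uniform orthogonal matrix, and $\varrho$ is the length of an independent uniform point of the shell $\{2^{-1/k}\le|z|\le1\}$. Each column is uniform in this shell, which has half the volume of $\{|z|\le1\}$. So a fixed ball of radius $\theta^2$ meets the frame with probability at most $2k\theta^{2k}/\Delta\le15k/\Delta$.

Draw $2N$ independent frames. Fix a $(\theta/k)$-net of the ball of radius $\theta$ about $0$, with at most $(2k+1)^k$ points, and translate it to each vector of a frame. The balls of radius $\theta^2$ about the resulting points are the *test balls* of that frame. Every ball of radius $\theta$ that meets the frame lies in one of its test balls.

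Call a frame *crowded* if one of its test balls meets at least $h=200k^2$ other frames. This has probability at most

$$
k(2k+1)^k\binom{2N}{h}\Big(\frac{15k}{\Delta}\Big)^h\le k(2k+1)^k\Big(\frac{30ek}{h}\Big)^h\le\frac12 .
$$

Some outcome therefore has $N$ frames that are not crowded. A ball of radius $\theta$ meets at most $h$ of these, so their vectors form the required family $Y$.

*Step 2: Layers.* Let $\ell\ge1$ be the largest integer with $kN(4^\ell-1)/3\le q$. For $l=0,\dots,\ell-1$, let layer $l$ consist of $4^l$ copies of $2^{-l}Y$. Add zero vectors to obtain $z_1,\dots,z_q$. A common multiple of this system is isotropic, and $\sum_i|z_i|^2\ge\ell kN/4$.

Suppose that the normalized system has a partition with $r$ blocks and $W_\Pi\preceq D$. Taking the trace against $D^{-1}$ gives

$$
\sum_i\|z_i-c_i\|^2\le\sum_i|z_i|^2,
$$

where $c_i$ is $0$ on $I_0$ and the block mean elsewhere. This inequality is homogeneous, so it also holds without normalization. Hence

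$$
\sum_i\Big[\Big(1+\frac1{2k}\Big)|z_i|^2-\|z_i-c_i\|^2\Big]\ge\frac{\ell N}{8}. \tag{3.6}
$$

The terms with $i\in I_0$ are nonpositive. Consider a block with center $c$. A positive term from this block requires

$$
|z_i-c|^2<\Big(1-\frac1{2k+2}\Big)|z_i|^2,\qquad\text{and hence}\qquad\frac{|z_i|}{4k+4}<|c|<2|z_i| .
$$

Its layer therefore satisfies $|c|/2<2^{-l}<(8k+8)|c|$. There are at most $6k$ such layers.

In layer $l$, positive terms come only from vectors $z\in Y$ with $\|z-2^lc\|\le\theta$. There are at most $200k^3$ of these, and each contributes at most $2$ over all its copies. So one block contributes at most $2400k^4$ to (3.6), and

$$
r\ge\frac{\ell N}{19200\,k^4}.
$$

It remains to estimate $\ell N$. If $N=\lfloor q/k\rfloor$, then

$$
\ell N\ge\frac q{2k}\ge\frac{\Delta\ln(1+q/\Delta)}{2k}.
$$

Otherwise $\Delta/2\le N\le\Delta$, and maximality of $\ell$ gives

$$
2\ell\ge\ell+1>\log_4\Big(1+\frac q{kN}\Big)\ge\frac1k\log_4\Big(1+\frac q\Delta\Big).
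$$

In both cases $\ell N\ge\Delta\ln(1+q/\Delta)/(6k)$. Lemma 3.3(b) completes the proof. □

## 4 Special Cases and Remarks

When $k=1$, the leading constant can be found exactly.

**Theorem 4.1 (One negative direction).** *Let $k=1$ and fix $\kappa>0$. Let $t>0$ be the solution of $(\tanh t)/t=\kappa/(1+\kappa)$. Then*

$$
\lim_{q\to\infty}\frac{R(q;\kappa)}{\ln q}=\frac1{2t}.
$$

*Proof.* The function $(\tanh t)/t$ decreases strictly from $1$ to $0$. Given $0<\tau<t$, choose $\varepsilon\in(0,1)$ with

$$
1-\frac{\tanh\tau}{\tau}+\varepsilon^2<\frac1{1+\kappa}.
$$

Let $\sum_iz_i^2=1$. Put the indices with $|z_i|\le\varepsilon/\sqrt q$ in $I_0$, with center $0$. For the others, keep the sign of $z_i$ and round $\ln|z_i|$ to the nearest point of a common, uniformly shifted grid of mesh $2\tau$. The rounded value is $z_ie^{X_i}$, with $X_i$ uniform on $[-\tau,\tau]$. Take $c_i=z_ie^{X_i}/\cosh\tau$. Direct integration gives

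$$
\mathbb E(z_i-c_i)^2=\Big(1-\frac{\tanh\tau}{\tau}\Big)z_i^2 .
$$

So some shift has $W(c)<1/(1+\kappa)$. It uses at most $(\ln q)/(2\tau)+O(1)$ centers. Lemma 3.3(a) and $\tau\uparrow t$ give the upper bound.

For the lower bound, take the numbers $\pm i^{-1/2}$, $1\le i\le\lfloor q/2\rfloor$, together with one zero if $q$ is odd. Their sum of squares $\Sigma$ is at least $2\ln(q/2)$. For this unnormalized system, the condition in Lemma 3.3(b) reads

$$
\Sigma-W_\Pi\ge\frac{\kappa}{1+\kappa}\,\Sigma . \tag{4.1}
$$

Suppose it holds with $r$ blocks, so that $r\ge1$. Reassign each point to the nearest of $0$ and the block means, breaking ties toward $0$, and recompute the means. This does not increase $W_\Pi$. Each block now has one sign and consecutive indices $a<i\le b$. It contributes to $\Sigma-W_\Pi$ the amount

$$
\frac1{b-a}\Big(\sum_{a<i\le b}i^{-1/2}\Big)^2\le4\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
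$$

At most two blocks have $a=0$. For the others, the right side equals $4\tanh(\frac14\ln(b/a))$, and the numbers $\ln(b/a)$ sum to at most $2\ln q$. With $\tau=(\ln q)/(2r)$, concavity of $\tanh$ on $[0,\infty)$ gives

$$
\Sigma-W_\Pi\le8+2\ln q\cdot\frac{\tanh\tau}{\tau}.
$$

By (4.1), $\tau\le t+o(1)$ as $q\to\infty$. Lemma 3.3(b) gives the lower bound. □

**Remark 4.2 (Two regimes).** We always have $\Delta\le\exp(\frac12\sum_j\kappa_j)$. So $O(k^6\ln(1+q))$ blocks suffice when $\sum_j\kappa_j$ is bounded. On the other hand, let $q$ be large, $k=\lceil2\log_2q\rceil$ and all $\kappa_j=1$. Then $\Delta\ge q$, and (3.2) shows that a constant multiple of $q/(\ln q)^5$ blocks can be necessary. Thus logarithmically many negative eigenvalues of moderate size can limit the saving from aggregation to a polylogarithmic factor.

**Remark 4.3 (Definite Hessians).** Condition (A1) of [11] requires $H$ to be positive or negative definite. Let $x^*$ be a strict local minimizer satisfying (R1) and (R2). If $H\succ0$, every partition is exact by Theorem 2.2. If $H\prec0$, Theorems 2.2 and 2.3 show that $\Pi$ is exact precisely when $T_\Pi=\{0\}$. This requires $n$ active constraints lying in $n$ different blocks.

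**Remark 4.4 (The support function).** The term $s(x|C)$ can create a strict local minimizer at which (R3) fails and no partition is exact. Take $n=1$, $f(x)=-x^2/2$, $C=[-1,1]$ and $g\equiv1$. Then $x^*=0$ is a strict local minimizer with value $0$. For every partition and $|u|\le1$, the point $(u,0,u)$ is dual feasible with value $u^2/2$.

**Remark 4.5 (Scope).** The second order dual $(\mathrm{GD}_2)$ of [11] reduces to $(\mathrm{GD}_1)$ when its extra variable $p$ is zero. Our lower bounds therefore apply to it as well. The upper bounds are local and concern only $(\mathrm{GD}_1)$. We have not determined the best powers of $k$ in Theorem 3.2.
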